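# Which Decision Rules Converge under Decision-Dependent Uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly applies a fixed continuous rule to the empirical distribution of bounded observations, unaware that each scalar decision changes the distribution of the next observation. We ask which rules make the decisions converge whatever this dependence may be. The answer depends on the shape of the rule's level sets. A Lipschitz rule that is quasi-concave or quasi-convex under mixing of distributions converges almost surely under every continuously differentiable dependence, however strong. This covers conditional value-at-risk and, for nondegenerate demand, the usual safety stock rule. We also prove three characterizations. A weighted average of quantiles with bounded weight converges under every continuously differentiable dependence if and only if its weight is monotone. With finitely many outcomes, a smooth strictly monotone rule converges under every *continuous* dependence if and only if its level sets are convex, which is the classical criterion for elicitability. If such a rule is analytic and no level set contains a piece of a saddle-shaped quadric, then it converges under every continuously differentiable dependence if and only if each level set has a convex side.

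## 1 Introduction

### 1.1 Decisions as Functions of a Distribution

Many operational models turn an estimated distribution $F$ into a single number $\psi(F)$. We will follow three examples.

**Safety Stock.** The order quantity is $\psi(F)=\mu(F)+z\,\sigma(F)$, the mean plus a multiple of the standard deviation. This is the newsvendor solution for a fitted normal distribution. The main case of the rule of Scarf (1958) has the same form.

**Kernel Quantile.** The newsvendor smooths $F$ with a normal kernel of fixed bandwidth $h$ and orders the $\gamma$-quantile. Thus $\psi(F)$ is the root $q$ of $\int\Phi((q-x)/h)\,dF(x)=\gamma$, where $\Phi$ is the standard normal distribution function.

**Weighted Quantiles.** For a bounded probability density $\omega$ on $(0,1)$, let

$$\psi_\omega(F):=\int_0^1F^{-1}(u)\,\omega(u)\,du. \tag{1}$$

This family includes conditional value-at-risk (CVaR), trimmed means, and averages of the quantiles near a critical ratio.

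### 1.2 Iterative Decision Process

Let $\mathcal X\subset[0,1]$ be compact and let $\mathbb D$ be the set of distributions on $\mathcal X$. We identify a distribution with its distribution function in $L^1[0,1]$. Then $\mathbb D$ is compact and convex, and $\|F-F'\|$ is the first order Wasserstein distance. Convexity always refers to mixtures of distributions.

A *rule* is a continuous map $\psi:\mathbb D\to\mathbb R$, with range $\mathcal Q$. A *response* is a continuous map $G:\mathbb R\to\mathbb D$, where $G(q)$ is the true distribution of the observation under decision $q$. We study the following process, formulated by Lee, Homem-de-Mello and Kleywegt (2012).

**Iterative decision process (IDP).** Fix any $q^0\in\mathcal Q$. For $k=0,1,\dots$:

1. Observe $X^{k+1}$, whose conditional distribution given the history $\mathcal F^k$ is $G(q^k)$.
2. Form the empirical distribution $\hat H^{k+1}$ of $X^1,\dots,X^{k+1}$.
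3. Set $q^{k+1}=\psi(\hat H^{k+1})$.

A *fixed point* is a decision $q^\bullet$ with $\psi(G(q^\bullet))=q^\bullet$. We say that the IDP *converges* if $q^k$ converges with probability 1 (w.p.1).

### 1.3 Convergence under Modeling Error

Cooper et al. (2006) used processes of this kind to explain the spiral-down effect in revenue management. Lee et al. (2012) proved convergence for the sample quantile with finite support, under a contraction condition or for certain stochastically decreasing responses. They showed that the limit can be arbitrarily bad, and suggested looking for estimators that converge under more general conditions. Catalán (2026) compares the fixed points of different decision methods.

In performative prediction, the standard convergence theorems require a weak response (Perdomo et al., 2020; Drusvyatskiy and Xiao, 2023). Hardt (2026) allows strong responses when retraining has an affine structure. Farina and Perdomo (2026) allow arbitrary responses and obtain stability for a mixture of the iterates.

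Other results dispense with contraction because the dynamics are essentially one-dimensional. See Hill et al. (1980) for two-color urns, and Esponda et al. (2021) and Heidhues et al. (2021) for misspecified Bayesian learning. There the direction of drift is determined by the current estimate. This fails for safety stock and CVaR: two histories that give the same decision can push it in opposite directions. Urn processes in higher dimensions can approach periodic orbits (Benaïm and Hirsch, 1995).

### 1.4 Goals of the Paper

A decision maker who ignores $G$ cannot verify conditions on it, but does choose $\psi$. We therefore seek conditions on the rule that are necessary and sufficient for convergence under all responses.

- **Convergence.** A Lipschitz rule that is *one-sided* (Definition 1) converges under every $C^1$ response (Theorem 1). No contraction, monotonicity, or uniqueness of the fixed point is needed.
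- **Continuous responses.** For finite $\mathcal X$, a *regular* rule (Definition 2) converges under every continuous response if and only if its level sets are convex (Theorem 2).
- **Smooth responses.** For finite $\mathcal X$, one-sidedness is also necessary among regular analytic rules, apart from an explicit algebraic family that we leave undecided (Theorem 3).
- **Weighted quantiles.** For $\mathcal X=[0,1]$, the rule (1) converges under every $C^1$ response if and only if $\omega$ is monotone (Theorem 4).

For continuous, nowhere locally constant statistics on a finite outcome space, convex level sets characterize *elicitability*, the property of being the minimizer of an expected loss (Lambert et al., 2008). Theorem 2 thus gives a dynamical characterization of elicitability. Noarov and Roth (2023) give a different one, through multicalibration. The unsmoothed sample quantile is discontinuous and is not treated here.

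Section 2 contains preliminaries. Section 3 proves the convergence theorem and constructs two kinds of oscillation. Section 4 derives the characterizations, and Section 5 concludes.

## 2 Sampling Error and Convexity

### 2.1 Empirical Distribution

Let $M^k:=\sum_{j<k}(\delta_{X^{j+1}}-G(q^j))$, so that

$$\hat H^k=\frac1k\sum_{j<k}G(q^j)+\frac{M^k}{k}. \tag{2}$$

**Lemma 1** *There is a constant $C$ such that, for $0\le n\le m$ and $m\geq1$,*

$$\mathbb P\big[\|M^k-M^n\|>k^{2/3}\text{ for some }k\ge m\,\big|\,\mathcal F^n\big]\le Cm^{-1/3}.$$

**Proof** For each $x$, $M^k(x)$ is a martingale with increments bounded by 1. Azuma's inequality gives $\mathbb E[|M^k(x)-M^n(x)|^8\mid\mathcal F^n]\le C'k^4$. By Jensen's inequality the same bound holds for $\|M^k-M^n\|^8$. Markov's inequality bounds the $k$th probability by $C'k^{-4/3}$. Now sum over $k\ge m$. □

Hence, w.p.1, $\|M^k\|\le k^{2/3}$ for all large $k$. On this event, if $q^k\to q^\bullet$, then $\hat H^k\to G(q^\bullet)$ by (2), and $q^\bullet$ is a fixed point.

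As in the ODE method of stochastic approximation (Benaïm, 1999), we use logarithmic time. Put $k(t):=\lfloor e^t\rfloor$ and

$$H(t):=e^{-t}\int_0^{e^t}G(q^{\lfloor r\rfloor})\,dr,\qquad q(t):=\psi(H(t)).$$

The path $H$ lies in the closed convex hull $K$ of $G(\mathcal Q)$, and w.p.1

$$\dot H(t)=G(q^{k(t)})-H(t)\ \text{ a.e.},\qquad \|H(t)-\hat H^{k(t)}\|=O(e^{-t/3}). \tag{3}$$

### 2.2 Convexity Conditions

**Definition 1** *A rule is* one-sided *if $\mathbb R$ is the union of closed sets $U$ and $V$ such that $\{\psi\ge c\}$ is convex for $c\in U$ and $\{\psi\le c\}$ is convex for $c\in V$.*

Quasi-concave rules ($U=\mathbb R$) and quasi-convex rules ($V=\mathbb R$) are one-sided.

When $\mathcal X$ is finite, $\mathbb D$ is a simplex. Let $\mathbb D^\circ$ be its relative interior, and let $\delta_{\min},\delta_{\max}$ be the point masses at the smallest and largest outcomes. Derivatives are taken in the affine hull of $\mathbb D$.

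**Definition 2** *For finite $\mathcal X$, a rule is* regular *if it extends to a $C^2$ function near $\mathbb D$ and*

$$\psi'(F)(\delta_{\max}-F)>0\ \text{ for }F\ne\delta_{\max},\qquad \psi'(F)(\delta_{\min}-F)<0\ \text{ for }F\ne\delta_{\min}.$$

This is a strict monotonicity condition: observing the largest outcome raises the decision, and observing the smallest lowers it.

Write $S_c:=\{\psi=c\}\cap\mathbb D^\circ$. The *curvature form* $\mathrm{II}_F$ is the restriction of $u\mapsto\psi''(F)(u,u)$ to $\ker\psi'(F)$. The next lemma is proved in the Appendix.

**Lemma 2** *Let $\psi$ be regular and let $c$ be interior to $\mathcal Q$.*

*(a) $S_c$ is a connected hypersurface.*

*(b) If $\mathrm{II}\le0$ throughout $S_c$, then $\{\psi\ge c\}$ is convex. If $\mathrm{II}\ge0$ throughout $S_c$, then $\{\psi\le c\}$ is convex.*

*(c) If one of these two sets is convex for every such $c$, then $\psi$ is one-sided.*

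## 3 Asymptotic Behavior of the IDP

### 3.1 The One-Sided Case

**Assumption 1** *The response $G$ is $C^1$ as a map into $L^1[0,1]$, and $\psi$ is Lipschitz on a neighborhood of $K$ in $\mathbb D$.*

Let $\alpha$ and $\kappa$ be positive Lipschitz constants of $G$ on $\mathcal Q$ and of $\psi$ near $K$. The contraction argument of Lee et al. (2012) needs the product of the corresponding constants to be less than 1. Here both are arbitrary.

Put $\varphi(c):=\psi(G(c))-c$, and consider solutions in $K$ of

$$\dot Y=G(y)-Y,\qquad y:=\psi(Y). \tag{4}$$

The right side is Lipschitz in $Y$, so solutions that meet coincide. Variation of constants gives, for $s\le t$ and $m\in\mathcal Q$,

$$\big\|Y(t)-e^{s-t}Y(s)-(1-e^{s-t})G(m)\big\|\le\alpha\int_s^t|y-m|. \tag{5}$$

For a solution defined on all of $\mathbb R$ it gives

$$Y(t)=\int_0^\infty e^{-r}G(y(t-r))\,dr. \tag{6}$$

The first lemma shows that, at levels in $U$, a decision that has fallen cannot turn around and rise.

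**Lemma 3** *Suppose Assumption 1 holds. Let $Y$ solve (4) on $[t_1,t_3]$ and let $m:=\min y$. If $\{\psi\ge c\}$ is convex for all $c$ in some interval $(m,m+\varepsilon]$, then $y(t_1)=m$ or $y(t_3)=m$.*

**Proof** Suppose that $y(t_1),y(t_3)>m=y(t_2)$. If $\psi\le m$ on the segment from $Y(t_2)$ to $G(m)$, then (5) gives $y(t)-m\le\kappa\alpha\int_{t_2}^t(y-m)$ for $t\geq t_2$. Gronwall's inequality then gives $y(t_3)=m$. Hence there is a $\lambda\in(0,1)$ such that

$$P:=\lambda Y(t_2)+(1-\lambda)G(m)\quad\text{satisfies}\quad\psi(P)>m.$$

Decrease $\varepsilon$ so that $\psi(P)\ge m+\varepsilon$.

For $s\in[t_1,t_2]$, let $\mu:=e^{s-t_2}$ and $\nu:=(1-\mu)/(1-\lambda)$. Then $\mu+\nu=1+\lambda\nu\ge1$. Eliminating $G(m)$ from (5) gives

$$\Big\|Y(t_2)-\frac{\mu Y(s)+\nu P}{\mu+\nu}\Big\|\le\alpha\int_s^{t_2}(y-m).$$

If $y(s)>m$, the mixture on the left has $\psi\ge\min\{y(s),m+\varepsilon\}$ by convexity. Therefore

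$$\min\{y(s)-m,\varepsilon\}\le\kappa\alpha\int_s^{t_2}(y-m),$$

and this also holds if $y(s)=m$. Since $y$ is bounded, $y-m\le C\min\{y-m,\varepsilon\}$ for some $C$. Gronwall's inequality, applied backward from $t_2$, gives $y(t_1)=m$, a contradiction. □

The second lemma rules out a rise that starts from rest in the infinite past.

**Lemma 4** *Suppose Assumption 1 holds. Let $Y$ solve (4) on $\mathbb R$, with $y$ nondecreasing on some interval $(-\infty,s_0]$, and let $m:=y(-\infty)$. If $\varphi\le0$ on some interval $[m,m+\varepsilon]$, then $Y$ is constant.*

**Proof** Choose $t\le s_0$ so small that $y(t)\le m+\varepsilon$ and $\|G'(c)-G'(m)\|\le1/(4\kappa)$ on $[m,y(t)]$. Let $Z:=y(t-r)$, where $r$ is a standard exponential random variable, and let $z:=\mathbb EZ$. Since $Z\le y(t)$,

$$\mathbb E|Z-z|=2\,\mathbb E(Z-z)^+\le2(y(t)-z).$$

By (6),

$$\|Y(t)-G(z)\|=\big\|\mathbb E[G(Z)-G(z)-G'(m)(Z-z)]\big\|\le\frac{y(t)-z}{2\kappa}.$$

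As $\psi(G(z))\le z$, we obtain $y(t)\le z+(y(t)-z)/2$. Thus $y(t)=z$ and $Y(t)=G(y(t))$. So $Y(t)$ is a rest point of (4). □

**Theorem 1** *Suppose that $\psi$ is one-sided and Assumption 1 holds. Then, w.p.1, $q^k$ converges to a possibly random fixed point $q^\bullet$, and $\hat H^k\to G(q^\bullet)$.*

**Proof** Fix a sample path on which the conclusions of Section 2.1 hold. Then $q(t)-q^{k(t)}=O(e^{-t/3})$, so

$$\dot H=G(q(t))-H+\eta(t),\qquad\int^\infty\|\eta\|<\infty.$$

Suppose that $a:=\liminf q(t)<b:=\limsup q(t)$. We may assume that $U$ contains an open subinterval of $(a,b)$. Otherwise $(a,b)\subset V$, and we replace $\psi$ and $G$ by $-\psi$ and $G(-\,\cdot)$.

**1.** Let $I\subset(a,b)\cap U$ be a nondegenerate compact interval, and suppose that $\varphi\ge0$ on $I$. Whenever $q(t)\in I$, both $H(t)$ and $G(q(t))$ lie in the convex set $\{\psi\ge q(t)\}$. Hence $\dot q\ge-\kappa\|\eta\|$ at almost every such time. So $q(t)$ traverses $I$ downward only finitely often, contrary to $I\subset(a,b)$.

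Thus $\varphi$ is negative somewhere in every such $I$. By continuity, $\varphi\le0$ on every nondegenerate interval in $[a,b]\cap U$. Fix $c\in(a,b)$, interior to $U$, with $\varphi(c)<0$.

**2.** Fix $c'\in(a,c)$. There are times $s_n<t_n$, with $s_n\to\infty$, such that $q(s_n)=c'$, $q(t_n)=c$, and $q\le c$ in between. By the Arzelà–Ascoli theorem, a subsequence of $H(t_n+\cdot)$ converges locally uniformly to a solution $Y$ of (4) on $\mathbb R$. It satisfies $a\le y\le b$ and $y(0)=c$. It is not constant, because $\varphi(c)\neq0$.

There is an $s_0<0$ with $y(s_0)<c$. This is clear if $t_n-s_n$ has a bounded subsequence. Otherwise $y\le c$ on $(-\infty,0]$, and equality throughout would give $Y(0)=G(c)$ by (6), hence $\varphi(c)=0$.

**3.** Let $c_1$ be the least number in $[a,c]$ with $[c_1,c]\subset U$. Then $c_1<c$, and $\varphi\le0$ on $[c_1,c]$ by Step 1. We claim that $y\ge c_1$ on $(-\infty,0]$.

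This is clear if $c_1=a$. If $c_1>a$, then $c_1\in V$ because $V$ is closed. So $\{\psi\le c_1\}$ is convex, and it contains $G(c_1)$. If the claim fails, let $s<0$ be the last time before 0 at which $y(s)=c_1$. By (5), $0\le y(t)-c_1\le\kappa\alpha\int_s^t(y-c_1)$ on $[s,0]$. Hence $y(0)=c_1$, which is false.

**4.** Suppose that $s_1<s_2\le s_0$ and $y(s_1)>y(s_2)$. Then the minimum of $y$ on $[s_1,0]$ lies in $[c_1,c)$ and is attained at neither endpoint, contrary to Lemma 3. So $y$ is nondecreasing on $(-\infty,s_0]$, with $y(-\infty)\in[c_1,c)$. By Lemma 4, $Y$ is constant, contrary to Step 2.

Hence $a=b$. The remaining assertions follow from Section 2.1. □

**Remark:** The variance is concave in $F$, so the safety stock rule is concave for $z\ge0$ and convex for $z\le0$. If every $G(q)$ has positive variance, then the variance is bounded away from zero near $K$, and the rule is Lipschitz there. The kernel quantile is Lipschitz, and its sets $\{\psi\ge c\}$ are cut out by linear inequalities. Theorem 1 therefore applies to both rules.

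### 3.2 The Curved Case

Differentiability of $G$ cannot be dropped from Theorem 1. If a level set has any curvature, a square-root response repeatedly amplifies the vanishing sampling error to a fixed size. The proof follows the pattern of Pemantle (1990): noise first displaces the process, and drift then carries it away.

**Proposition 1** *Let $\mathcal X$ be finite and let $\psi$ be $C^2$ near $P\in\mathbb D^\circ$, with $\psi'(P)\ne0$ and $\mathrm{II}_P\ne0$. Then there is a $\frac12$-Hölder response with exactly one fixed point for which, w.p.1, $q^k$ does not converge.*

**Proof** Write $\ell:=\psi'(P)$. After shifting $\psi$ and possibly changing its sign, we have $\psi(P)=0$ and directions $u,w$ with $\ell(u)=0$, $\psi''(P)(u,u)=-2$ and $\ell(w)=1$. For small $\bar q>0$, define

$$G(q):=P+15\sqrt{[q]}\,u+100\,[q]\,w,\qquad[q]:=\min\{q^+,\bar q\}.$$

Then $G(q)\in\mathbb D^\circ$ and $\psi(G(q))=(-125+o(1))[q]$ as $\bar q\to0$. So 0 is the only fixed point, and it suffices to show that $q^k>\bar q$ infinitely often w.p.1.

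The martingale $S^k:=\ell(M^k)$ has increments bounded by some $B$ and conditional variances at least some $\sigma^2>0$. Put

$$x_k:=\frac{15}k\sum_{j<k}\sqrt{[q^j]},\qquad y_k^0:=\frac{100}k\sum_{j<k}[q^j].$$

Then $x_k^2\le\frac94y_k^0$ and $\hat H^k=P+x_ku+y_k^0w+M^k/k$.

We choose constants in this order: a small $\rho$, a small $\bar q$, a large $R_0\ge1$, and any sufficiently large $n_0$. Say that the process *escapes* at the first time $\zeta\ge n_0$ at which $q^\zeta>\bar q$ or $\|M^\zeta\|>\zeta^{2/3}$. Taylor's formula gives

$$\psi(P+xu+\xi)=\ell(\xi)-x^2+o(x^2)+O(|x|\|\xi\|+\|\xi\|^2).$$

Bounding $|x|\|\xi\|$ by a small multiple of $x^2$ plus a large multiple of $\|\xi\|^2$, we obtain

$$\big|q^k-(y_k^0+S^k/k-x_k^2)\big|\le\tfrac\rho8y_k^0+Ck^{-2/3}\qquad(n_0\le k<\zeta). \tag{7}$$

**1. A deterministic estimate.** Let $x\ge0$, $y>0$ and $r\ge0$ satisfy, on an interval of time,

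$$\dot x=15r-x,\qquad\dot y=100r^2-y,\qquad|r^2-(y-x^2)^+|\le\rho y. \tag{8}$$

Put $\theta:=x/\sqrt y$, $v:=r/\sqrt y$ and $v_0:=\sqrt{(1-\theta^2)^+}$. Then $|v-v_0|\le\sqrt\rho$, and

$$\dot\theta=15v-\tfrac\theta2(1+100v^2),\qquad\dot y=(100v^2-1)y.$$

For a small enough numerical constant $\rho$, the following hold:

- (a) if $v_0\ge1/5$, then $\dot y\ge2y$;
- (b) if $1/20\le v_0\le1/5$, then $\dot\theta\ge1/10$;
- (c) if $v_0\le1/20$, then $\dot y\le-2y/3$;
- (d) if $1/2\le\theta^2\le3/5$, then $\dot\theta<0$.

For (b), note that $15v_0-(1+100v_0^2)/2\ge1/8$ on that interval. Thus the path visits the zones (a), (b), (c) only in this order, and spends less than one unit of time in (b).

Let $R:=e^{t/2}y$. Then $\dot R\ge5R/2$ in (a) and $\dot R\le-R/6$ in (c). Consequently, if $y$ is bounded and $R\ge R_0/2$ throughout, then the time interval is finite and

$$\int R^{-2}\,dt\le(\tfrac15+1+3)\,\frac4{R_0^2}. \tag{9}$$

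If $\theta^2\le1/2$ initially, then by (d) the path stays in (a), and $R$ increases.

**2. Following the drift.** Let $n$ be a stopping time with $n_0\le n<\zeta$ and $S^n\ge0$. For $k\ge n$, put

$$y_k:=y_k^0+S^n/k,\qquad Y_k:=ky_k,\qquad R_k:=\sqrt k\,y_k.$$

Note that $Y_k$ is nondecreasing. Let $\tau$ be the first $k\ge n$ at which

$$k=\zeta,\quad\text{or}\quad R_k<R_0,\quad\text{or}\quad|S^k-S^n|>\rho Y_k/4. \tag{10}$$

For $n\le k<\tau$, (7) gives $|q^k-(y_k-x_k^2)|\le\rho y_k/2$.

Interpolate $kx_k$ and $ky_k$ linearly in $k=e^t$, and put $r(t):=\sqrt{[q^{k(t)}]}$. The interpolated $x(t)^2$ and $y(t)$ differ from $x_k^2$ and $y_k$ by $O(y_k/k)$. Hence (8) holds on $[\log n,\log\tau)$, with $y$ bounded and $R\ge R_0/2$. By Step 1, $\tau<\infty$ and

$$\sum_{k=n}^{\tau-1}Y_k^{-2}=\sum_{k=n}^{\tau-1}\frac1{kR_k^2}\le\frac{C_1}{R_0^2}$$

for a numerical constant $C_1$.

The martingale $W^k:=\sum_{j=n}^{\min\{k,\tau\}-1}(S^{j+1}-S^j)/Y_j$ therefore has conditional second moment at most $B^2C_1/R_0^2$. Summation by parts gives $|S^\tau-S^n|\le2Y_\tau\max_k|W^k|$. By Doob's inequality, for large $R_0$ the third condition in (10) holds at $\tau$ with conditional probability at most $1/2$. So, with conditional probability at least $1/2$, either the process escapes at $\tau$, or

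$$\tau<\zeta,\qquad Y_\tau<R_0\sqrt\tau,\qquad|S^\tau-S^n|\le\rho Y_\tau/4. \tag{11}$$

If $R_n\ge R_0$ and $x_n^2\le y_n/2$, then $R$ increases and (11) is impossible.

**3. Displacement by noise.** Suppose (11) holds. Put $m:=\tau$ and $D:=R_0\sqrt m$. Then $my_m^0\le D$ and $-D\le S^m\le2D$. Let $m'$ be the first time after $m$ with $S^{m'}\ge10D$. We claim that

$$\mathbb P[m'\le m+m/1500\mid\mathcal F^m]\ge\pi$$

for some $\pi>0$ independent of $m$.

Let $d:=\varepsilon\sqrt m$, which exceeds $B$ for large $n_0$. By optional stopping, from any time, $S$ moves a distance of at least $d$ in expected time at most $4d^2/\sigma^2$, and does so upward with probability at least $1/3$. So it rises by $d$ within $24d^2/\sigma^2$ steps with probability at least $1/6$. A run of $J:=\lceil11R_0/\varepsilon\rceil$ such rises reaches $10D$. For small $\varepsilon$ the run takes at most $m/1500$ steps. This proves the claim with $\pi=6^{-J}$.

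Suppose that $m'\le m+m/1500$ and $m'<\zeta$. For $m\le k<m'$, (7) gives $kq^k\le2ky_k^0+11D$. So while $ky_k^0\le2D$, its increments are at most $1500D/m$. By induction, $m'y^0_{m'}\le2D$.

Now apply Step 2 again with $n=m'$. The new value of $y_{m'}$ is at least $10D/m'$, while $x_{m'}^2\le9D/(2m')$. Thus $R_{m'}\ge R_0$ and $x_{m'}^2\le y_{m'}/2$, and the process escapes with conditional probability at least $1/2$.

**4. Conclusion.** We have shown that $\mathbb P[\zeta<\infty\mid\mathcal F^n]\ge\pi/4$ on $\{S^n\ge0\}$, for every $n\ge n_0$. A martingale with bounded increments and conditional variances bounded below has $\limsup S^n=\infty$ w.p.1. Lévy's zero–one law therefore gives $\zeta<\infty$ w.p.1. Since $n_0$ can be arbitrarily large, Lemma 1 implies that $q^k>\bar q$ infinitely often. □

**Remark:** Proposition 1 applies to the safety stock rule when $z\neq0$ and $\mathcal X$ is finite with at least three points. Its level sets are arcs of parabolas in the first two moments.

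### 3.3 The Inflected Case

If a level set has an inflection, even a $C^\infty$ response can sustain a cycle. Fix an odd $p\ge3$. Let $T(x,y):=y-x^p$ and $\Sigma:=[-2,2]^2$. The following planar example is constructed in the Appendix.

**Lemma 5** *There are a Lipschitz map $\Gamma:\mathbb R\to\Sigma$ and a nonempty compact set $\mathcal B\subset\Sigma\cap\{T<0\}$ with the following property. Every solution of $\dot z=\Gamma(T(z))-z$ that starts in $\mathcal B$ enters $\{T>0\}$ and later enters the interior of $\mathcal B$.*

**Proposition 2** *There is a $\rho_p>0$ such that the following holds. Let $A$ be an affine map from $\Sigma$ to the distributions whose support is a given finite set $\mathcal X_0\subset\mathcal X$. Suppose that, for some $c$ and some $\lambda>0$,*

$$\big|\lambda^{-1}(\psi(A(z))-c)-T(z)\big|\le\rho_p\qquad\text{for all }z\in\Sigma. \tag{12}$$

*Then there is a $C^\infty$ response for which $q^k$ fails to converge with positive probability.*

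**Proof** By Lemma 5, Gronwall's inequality and compactness of $\mathcal B$, there is an $\eta_0>0$ with the following property. Any path in $\Sigma$ that starts in $\mathcal B$ and satisfies

$$|\dot z-\Gamma(T(z))+z|\le\eta_0 \tag{13}$$

enters $\{T>0\}$ and returns to $\mathcal B$ within a bounded time. Such a path alternates forever between two sets at positive distance, so it does not converge.

Let $\rho_p:=\eta_0/(3\operatorname{Lip}\Gamma)$. Let $\tilde\Gamma$ be a mollification of $\Gamma$ within $\eta_0/3$ of it, and put

$$G(q):=A\big(\tilde\Gamma((q-c)/\lambda)\big).$$

Fix $z_0\in\mathcal B$ and a large $n$. For $t\ge\log n$, define

$$z(t):=e^{-t}\Big(nz_0+\int_n^{e^t}\tilde\Gamma\big((q^{\lfloor r\rfloor}-c)/\lambda\big)\,dr\Big)\in\Sigma.$$

Then, for $k\ge n$,

$$\hat H^k-A(z(\log k))=\frac nk\big(\hat H^n-A(z_0)\big)+\frac{M^k-M^n}k.$$

Every sequence in $\mathcal X_0^n$ has positive probability. Together with Lemma 1, this shows that for any $\varepsilon>0$ and large $n$, there is positive probability that $\|\hat H^{k(t)}-A(z(t))\|\le\varepsilon$ for all $t\ge\log n$.

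For small $\varepsilon$, uniform continuity of $\psi$ and (12) then give $|(q^{k(t)}-c)/\lambda-T(z(t))|\le2\rho_p$. This implies (13), so $z(t)$ does not converge. Convergence of $q^k$ would force convergence of $z(t)$. □

For finite $\mathcal X$, call $P\in\mathbb D^\circ$ a *flex* if $\psi$ is $C^1$ near $P$, $\psi'(P)\ne0$, and $\psi(P+tu)=\psi(P)+at^p+o(t^p)$ for some direction $u$, some $a\ne0$ and some odd $p\ge3$.

**Corollary 1** *If $\psi$ has a flex, the conclusion of Proposition 2 holds.*

**Proof** Rescale $u$ so that $a=-1$, and choose $w$ with $\psi'(P)w=1$. As $h\downarrow0$,

$$\psi(P+hxu+h^pyw)=\psi(P)+h^p\big(y-x^p+o(1)\big)$$

uniformly on $\Sigma$. So (12) holds for small $h$. □

## 4 Convergent Rules vs. Oscillating Rules

### 4.1 Continuous Responses

The sufficiency part of the next theorem uses the one-dimensional mechanism described in Section 1.3. The main point is that no other regular rule has the same guarantee.

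**Theorem 2** *Let $\mathcal X$ be finite and let $\psi$ be regular. The IDP converges for every continuous response if and only if every level set $\{\psi=c\}$ is convex. Otherwise there is a $\frac12$-Hölder response with a unique fixed point for which, w.p.1, $q^k$ does not converge.*

**Proof** If some level set is not convex, then Lemma 2(b) gives a point $P\in\mathbb D^\circ$ with $\mathrm{II}_P\ne0$, and Proposition 1 applies.

Suppose all level sets are convex. By the intermediate value theorem, all sets $\{\psi\ge c\}$ and $\{\psi\le c\}$ are convex too. Suppose that $a:=\liminf q(t)<b:=\limsup q(t)$ on a path satisfying (3). There is a nondegenerate compact interval $I\subset(a,b)$ near which $\varphi\ge0$, or near which $\varphi\le0$. By symmetry, assume the former.

For large $t$ with $q(t)\in I$,

$$\psi(G(q^{k(t)}))\ge q^{k(t)}\ge q(t)-O(e^{-t/3}).$$

The derivative $\psi'(F)(\delta_{\max}-F)$ is bounded away from zero on $\{\psi\le\max I\}$. Moving toward $\delta_{\max}$ therefore shows that $G(q^{k(t)})$ is within $O(e^{-t/3})$ of the convex set $\{\psi\ge q(t)\}$, which contains $H(t)$. By (3), $\dot q\ge-O(e^{-t/3})$ at almost every such time. So $I$ is traversed downward only finitely often, a contradiction. □

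### 4.2 Smooth Responses

A *saddle quadric patch* is a nonempty open subset of some $S_c$ on which $\mathrm{II}$ is indefinite and which lies in a quadric hypersurface. No such patch exists when there are three outcomes, because $S_c$ is then a curve. The geometric part of the next proof is a relative of the theorem of Marchaud (1936) on surfaces that meet lines at most twice.

**Theorem 3** *Let $\mathcal X$ be finite. Let $\psi$ be regular, real analytic on $\mathbb D^\circ$, and without saddle quadric patches. Then the following are equivalent:*

1. *The IDP converges for every $C^1$ response.*
2. *The IDP converges for every $C^\infty$ response.*
3. *For every $c$, at least one of $\{\psi\ge c\}$ and $\{\psi\le c\}$ is convex.*

**Proof** Statement 3 implies 1 by Lemma 2(c) and Theorem 1, and 1 implies 2. Assume 2. By Corollary 1, $\psi$ has no flex.

Fix $c$ interior to $\mathcal Q$; the other levels are trivial. Near any of its points, $S_c$ is the graph of an analytic function $f$ on a ball in the tangent hyperplane, with $f(0)=0$ and $f'(0)=0$. At each point $f''$ corresponds to a negative multiple of $\mathrm{II}$. Moreover,

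$$f\text{ is convex or concave on each segment in the ball.} \tag{14}$$

Otherwise its second derivative along a segment would have a zero of odd order, and the tangent line there would exhibit a flex.

**1.** We show that $\mathrm{II}$ is nowhere indefinite. Suppose it is indefinite at the center of a chart. In suitable coordinates $x=(x_1,x')$, the quadratic part of $f$ is $Q=x_1^2-Q_1(x')$, where $Q_1>0$ on a nonempty open cone. For $x'$ in this cone, let $\Pi$ be the plane spanned by the $x_1$-axis and $(0,x')$.

Near the origin, the Hessian of $f|_\Pi$ is indefinite. Each of its two null directions is a limit of positive directions and also of negative directions. By (14), $f$ is both convex and concave along the null directions. So the graph of $f|_\Pi$ is doubly ruled.

A smooth surface in $\mathbb R^3$ with two transverse families of rulings lies locally in a quadric (Fuchs and Tabachnikov, 2007, Lecture 16). Indeed, three rulings of one family lie in a quadric, and each nearby ruling of the other family meets that quadric three times.

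Substitute the graph into the equation of this quadric. Comparing terms of degree up to four shows that the coefficient of $f$ is nonzero, since otherwise all coefficients vanish. After normalization,

$$f=Q+f\ell_\Pi+c_\Pi f^2\quad\text{on }\Pi, \tag{15}$$

with $\ell_\Pi$ linear and $c_\Pi$ constant. By analyticity, (15) holds on the whole intersection of $\Pi$ with the ball.

By (15), the cubic part $f_3$ of $f$ equals $Q\ell_\Pi$ on $\Pi$. Polynomial division gives $f_3=Q\ell+x_1r_1(x')+r_0(x')$ with $\ell$ linear. The remainder vanishes at $x_1=\pm\sqrt{Q_1(x')}$ whenever $Q_1(x')>0$. Hence $r_0=r_1=0$ and $\ell_\Pi=\ell|_\Pi$.

All the planes $\Pi$ contain the $x_1$-axis, on which $f\not\equiv0$. So $c_\Pi$ has a common value $c_0$. The union of the planes has interior points in the ball, so $f=Q+f\ell+c_0f^2$ on the whole ball. This gives a saddle quadric patch, contrary to assumption.

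**2.** Thus $f''$ is semidefinite at every point. Suppose that, within one chart, it is nonzero and positive semidefinite at $x$, and nonzero and negative semidefinite at $\tilde x$. The same is then true at nearby points. Both $f''(x)(\tilde x-x,\tilde x-x)$ and $f''(\tilde x)(\tilde x-x,\tilde x-x)$ are analytic in $(x,\tilde x)$ and not identically zero. After a small perturbation they have strictly opposite signs, contrary to (14).

So $S_c$ is covered by two open sets: the points near which $\mathrm{II}\ge0$, and those near which $\mathrm{II}\le0$. If they intersect, then $\mathrm{II}$ vanishes on an open set, and hence on the connected analytic hypersurface $S_c$. If they do not, one of them is empty. In either case $\mathrm{II}$ has one sign on $S_c$, and Lemma 2(b) gives statement 3. □

### 4.3 Weighted Quantiles

For the family (1) the characterization needs neither smoothness nor an exceptional class.

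**Theorem 4** *Let $\mathcal X=[0,1]$ and let $\omega$ be a bounded probability density. The IDP with rule $\psi_\omega$ converges for every $C^1$ response if and only if $\omega$ agrees almost everywhere with a monotone function. Otherwise there is a $C^\infty$ response with fixed finite support for which $q^k$ fails to converge with positive probability.*

**Proof** Let $W(u):=\int_0^u\omega$. Then $\psi_\omega(F)=1-\int_0^1W(F(x))\,dx$, so $\psi_\omega$ is Lipschitz. If $\omega$ is monotone, then $\psi_\omega$ is concave or convex, and Theorem 1 applies.

Suppose now that $W$ is neither convex nor concave. For a test function $n\in C_c^\infty(0,1)$, let $L_j(n):=(-1)^j\int Wn^{(j)}$. This is the $j$th derivative of $s\mapsto\int W(u+s)n(u)\,du$ at 0.

**1.** There is a point near which $W$ is not concave, and a point near which it is not convex. There is also a point near which the distributional derivative $W''$ is not of the form $Ce^{\lambda u}$, since otherwise $W''$ would have this form on $(0,1)$ and thus have one sign. Choose a closed interval $J\subset(0,1)$ that misses these three points and has $\int_J\omega>0$. Put $O:=(0,1)\setminus J$.

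There are nonnegative test functions $n_\pm$ on $O$ with $\pm L_2(n_\pm)>0$. Every test function $g$ on $O$ with $L_2(g)=0$ is a difference of two nonnegative ones in $\ker L_2$. To see this, choose $n\ge|g|$, add a multiple of $n_+$ or $n_-$ to make $L_2(n)=0$, and write $g=(n+g)-n$.

If $L_3$ vanished on all nonnegative test functions on $O$ in $\ker L_2$, it would therefore be a multiple of $L_2$ there. This would give $W'''=\lambda W''$ on $O$, contrary to the choice of the third point. So some test function $n_0\ge0$ on $O$ has $L_2(n_0)=0\ne L_3(n_0)$. Also $L_1(n_0)=\int\omega n_0>0$. Otherwise $L_3(n_0)=\int\omega n_0''$ would vanish, because $n_0''=0$ almost everywhere on $\{n_0=0\}$.

**2.** Choose a test function $n_1\ge0$ on the interior of $J$ with $L_1(n_1)=1$. For a test function $n\ge0$ on $O$ and $\varepsilon>0$, put $N:=n+\varepsilon^{-1}L_1(n)\,n_1$. Let $v$ be smooth on $[0,1]$, equal to 1 on the support of $n$ and to $-\varepsilon$ on the support of $n_1$. The function

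$$\Psi(s,t):=1-\int W(u+sv(u)+t)\,N(u)\,du$$

is smooth near the origin, because the integral is a sum of two convolutions. The first three $s$-derivatives of $-\Psi$ at the origin are

$$0,\qquad L_2(n)+\varepsilon L_1(n)L_2(n_1),\qquad L_3(n)-\varepsilon^2L_1(n)L_3(n_1).$$

For small $\varepsilon$, take $n=n_0+\tau n_\pm$, choosing the sign and $0\le\tau=O(\varepsilon)$ so that the second derivative vanishes. The third is then nonzero, and $\partial_t\Psi(0,0)=-L_1(N)\ne0$. Scale $n$ so that $\int N=1$.

**3.** Let $u_i$ be the $(i-\frac12)/m$-quantile of $N$, for $i=1,\dots,m$. Let $F_{s,t}$ have distribution function $u_i+sv(u_i)+t$ on $[(i-1)/m,i/m)$. For $(s,t)$ in a neighborhood of the origin independent of $m$, this is a distribution with support $\{0,1/m,\dots,1\}$, and it is affine in $(s,t)$. As $m\to\infty$, $\psi_\omega(F_{s,t})\to\Psi(s,t)$ uniformly.

Rescale $\Psi$ as in Corollary 1 so that the error is at most $\rho_3/2$, and then take $m$ large. This gives (12), and Proposition 2 applies. □

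**Remark:** CVaR, which discards one tail, converges under every $C^1$ response. A mean that discards both tails can cycle. The two natural ways of smoothing the newsvendor quantile also differ. The kernel quantile converges under every $C^1$ response. The average of the quantiles in $[\gamma-h,\gamma+h]\subset(0,1)$ can cycle, however small the fixed $h>0$ is.

## 5 Conclusions

For the rules considered here, convergence under an unknown dependence can be checked from the rule alone. Among regular rules, convex level sets are necessary and sufficient for convergence under all continuous responses. For $C^1$ responses a convex side is enough, while a single flex permits a cycle. Convergence does not imply good decisions: as Lee et al. (2012) showed, a fixed point can be far from optimal.

Two questions remain open. Theorem 3 does not decide the rules with saddle quadric patches. We also have not determined the weakest smoothness of the response, between $\frac12$-Hölder and $C^1$, under which Theorem 1 holds.

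## Appendix: Auxiliary Results

**Proof of Lemma 2**

(a) Regularity gives $\psi'\ne0$, so $S_c$ is a hypersurface. For $F\in\mathbb D^\circ$, the rule increases strictly along the broken line from $\delta_{\min}$ through $F$ to $\delta_{\max}$. Sending $F$ to the unique point of level $c$ on this line maps $\mathbb D^\circ$ continuously onto $S_c$. Hence $S_c$ is connected.

(b) Suppose $\mathrm{II}\le0$. Near each point of $S_c$, the set $\{\psi\ge c\}$ is then, in affine coordinates, the epigraph $\{y\ge f(x)\}$ of a convex function.

Take a segment in $\mathbb D^\circ$ whose endpoints have $\psi>c$, and suppose that $\min\psi\le c$ on it. Shrink the segment toward $\delta_{\max}$ until the minimum equals $c$. The endpoints still have $\psi>c$. Near a minimizer, $y-f(x)$ is a nonnegative concave function on the segment with an interior zero, so it vanishes identically. The set of minimizers is thus open and closed in the segment, a contradiction.

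So $\{\psi>c\}\cap\mathbb D^\circ$ is convex. Its closure is $\{\psi\ge c\}$, by regularity. The other assertion is symmetric.

(c) It suffices to show that the set $U$ of all $c$ with $\{\psi\ge c\}$ convex is closed; the argument for $V$ is the same. Levels outside the interior of $\mathcal Q$ belong to $U$. Let $c_n\in U$ tend to an interior level $c$. A segment whose endpoints have $\psi>c$ lies in $\{\psi\ge c_n\}$ for large $n$, and hence in $\{\psi\ge c\}$. Since $\{\psi>c\}$ is dense in $\{\psi\ge c\}$, we get $c\in U$. □

**Proof of Lemma 5**

The solution will creep along the curve $y=x^p$ in one direction, cut back along a chord, and then repeat the mirror image of this motion.

Write $f(x):=x^p$, $z=(x,y)$, $s:=T(z)$, and $\Delta(b,x):=f(b)-f(x)-f'(x)(b-x)$. If $\dot z=\gamma-z$ for a target $\gamma=(b,g)$, then

$$\dot x=b-x,\qquad\dot s=T(\gamma)-s+\Delta(b,x), \tag{16}$$

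and $\dot s$ is affine in $\gamma$. There are positive constants $C_0,d,\mu$ and $r<1/4$ with the following properties:

- $|\Delta(b,x)|\le C_0(b-x)^2$ for $|b|,|x|\le2$.
- $\Delta(b,x)\ge2d$ for $b\in[-1,\frac12]$ and $|x-1|\le r$. This holds because $\Delta(b,1)=\int_b^1(p-f')>0$.
- For $x_0\in[\frac34,\frac54]$ and $\lambda\in[0,1]$, strong convexity gives

$$\lambda f(x_0)+(1-\lambda)f(\tfrac12)-f\big(\lambda x_0+\tfrac{1-\lambda}2\big)\ge\mu\lambda(1-\lambda).$$

Put $\delta:=\min\{dr/10,3\mu,1/4\}$ and $\beta:=3/(2\delta)$. Then take $\varepsilon>0$ sufficiently small, and put $\bar s:=\varepsilon^3+\delta$. On $[\varepsilon^3,\bar s]$ define

$$b(s):=-1+\beta(s-\varepsilon^3),\qquad\Gamma(s):=\big(b(s),\,f(b(s))+s-\varepsilon\big).$$

Extend $\Gamma$ to a continuous odd function that is constant on $[\bar s,\infty)$ and linear on $[-\varepsilon^3,\varepsilon^3]$. Continue to write $b$ for its first coordinate. On $[-\bar s,-\varepsilon^3]$, $b$ rises from $-\frac12$ to 1 with slope $\beta$, and $T(\Gamma(s))=s+\varepsilon$. Let

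$$\mathcal B:=\{z:\ -\bar s\le s\le-\varepsilon^3,\ |b(s)-x|\le2\beta\varepsilon\}.$$

Both $\mathcal B$ and the range of $\Gamma$ lie in $\Sigma$. So solutions from $\mathcal B$ stay in $\Sigma$ and have $|\dot x|\le3$. We follow such a solution through four phases.

**1.** In $\mathcal B$, (16) gives $|\dot s-\varepsilon|\le4C_0\beta^2\varepsilon^2\le\varepsilon/2$. The lag $w:=b(s)-x$ satisfies $\dot w=\beta\dot s-w$, which points strictly inward at $w=\pm2\beta\varepsilon$. So a solution with $s<-\varepsilon^3$ moves through the interior of $\mathcal B$. Every solution reaches $s=-\varepsilon^3$ with $|x-1|\le2\beta\varepsilon$.

**2.** For $|s|\le\varepsilon^3$, the target is a mixture of $\Gamma(-\varepsilon^3)$ and $\Gamma(\varepsilon^3)$. While $|x-1|\le3\beta\varepsilon$, these two targets give

$$\dot s\ge\varepsilon-2\varepsilon^3-9C_0\beta^2\varepsilon^2\qquad\text{and}\qquad\dot s\ge2d-\varepsilon,$$

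respectively. Hence $\dot s\ge\varepsilon/2$. The band is crossed in time at most $4\varepsilon^2$, during which $x$ moves by at most $12\varepsilon^2<\beta\varepsilon$.

**3.** For $s\in[\varepsilon^3,\bar s]$ and $|x-1|\le r$, we have $\dot s\ge2d-\varepsilon\ge d$. This band is crossed in time at most $\delta/d$, during which $x$ moves by at most $3r/10$. The solution therefore reaches $s=\bar s$ at a point $z_0$ with first coordinate $x_0\in[\frac34,\frac54]$.

**4.** While $s\ge\bar s$, the solution is $\lambda z_0+(1-\lambda)\Gamma(\bar s)$, where $\lambda$ decreases exponentially from 1. Along this chord,

$$s-\bar s\ge(1-\lambda)(\mu\lambda-\varepsilon),$$

and $s\to\bar s-\varepsilon$ as $\lambda\to0$. So the solution returns to $s=\bar s$ at some $\lambda\le\varepsilon/\mu$. At that time $|x-\frac12|\le\varepsilon/\mu\le2\beta\varepsilon$, so it lies in $-\mathcal B\subset\{T>0\}$.

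The vector field is odd. The mirror images of the four phases therefore bring the solution back to $\mathcal B$ at $s=-\bar s$. By phase 1 it then enters the interior of $\mathcal B$. □
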